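# Declawing an interval graph: extremal bounds and Fishburn's maximum semiorder conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interval graph is a unit interval graph exactly when it has no induced *claw* $K_{1,3}$. Let $s(n)$ be the largest integer such that every interval graph on $n$ vertices has a claw-free induced subgraph on $s(n)$ vertices. Fishburn conjectured in 1981 that $s(n)(\log_2 n)/n$ converges to a constant between 1 and 3. We prove the conjecture and show that the constant is $\log_2 3$. More generally, for every fixed $k\ge1$, the minimum over $n$-vertex interval graphs of the order of a largest $K_{1,k+1}$-free induced subgraph is
$$\frac{n}{\log_{\beta}n-\log_{\beta}\ln n+O(1)},$$
where $\beta=k+1$ for $k\le3$ and $\beta=(k-1)^{k-1}/(k-2)^{k-2}$ for $k\ge3$. For $k\le 3$ the same formula holds for chordal graphs. The upper bounds come from a rule that charges each interval to one of its endpoints. This rule also gives new valid inequalities for the declawing polytope of an interval graph.

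**Keywords** Graph declawing problem · Interval graphs · Semiorders · Extremal problems · Polyhedral combinatorics

## 1 Introduction

A *$(k+1)$-claw* is an induced subgraph isomorphic to $K_{1,k+1}$, and a *claw* is a 3-claw. The *Graph Declawing Problem* (GDP) asks for the fewest vertices whose removal destroys all claws of a graph. Fragoso et al. (2021) describe facets of the associated polytope and use them in Branch-and-Cut algorithms.

One of their main motivations is the case of *interval graphs*, the intersection graphs of finite families of closed real intervals. The claw-free interval graphs are the unit interval graphs (Roberts 1969). Declawing an interval graph therefore amounts to discarding elements of an interval order until a semiorder, or indifference order, remains. Fragoso et al. trace this problem to Fishburn (1985).

This work determines how much of an interval graph can always be kept. Let $d_k(G)$ be the order of a largest $(k+1)$-claw-free induced subgraph of $G$, and let
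$$s_k(n)=\min\{d_k(G)\mid G\text{ is an interval graph on }n\text{ vertices}\}.$$
Then $s(n)=s_2(n)$ is the largest integer such that every $n$-element interval order includes an $s(n)$-element semiorder. Fishburn (1981) introduced $s(n)$ and proved that $s(n)>n/\log_2 n$ for $n\ge3$ and that $s(n)/n\to0$. He conjectured that
$$\frac{s(n)\log_2 n}{n}\longrightarrow c\qquad\text{for some }c\in[1,3].$$

The best lower bounds known to us come from vertex partitions. Jiang et al. (2021), extending work of Broersma et al. (2002) and Gardi (2011), show that every $n$-vertex interval graph can be partitioned into $\lfloor\log_{k+1}(nk+1)\rfloor$ induced $(k+1)$-claw-free subgraphs. Hence $s_k(n)\ge(1-o(1))\,n/\log_{k+1}n$. Their number of parts is optimal, but the graphs that show this have independent sets of linear size, so they say little about $s_k(n)$. In a related direction, Hajebi (2026) constructs interval graphs whose largest induced cograph has $O(n/\log n)$ vertices. We know of no earlier proof that Fishburn's limit exists.

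Define
$$\beta_k=\begin{cases}k+1,& k\le3,\\[2pt] \dfrac{(k-1)^{k-1}}{(k-2)^{k-2}},& k\ge3.\end{cases}$$
The first values are $2,\ 3,\ 4,\ 27/4,\ 256/27$. Our main result (Theorem 8) states that, for every fixed $k\ge1$,
$$s_k(n)=\frac{n}{\log_{\beta_k}n-\log_{\beta_k}\ln n+O(1)}. \tag{1}$$
In particular, Fishburn's conjecture holds with $c=\log_2 3$.

For $k\le3$, the lower bound in (1) already follows from Lemma 1 of Jiang et al. (2021), and the contribution is the matching upper bound. For $k\ge4$ both bounds are new. In that range $\beta_k>k+1$, so the bound obtained from partitions is not tight, and $\beta_k/k\to e$ as $k\to\infty$. We also show that (1) holds for chordal graphs when $k\le3$, and we prove a polyhedral version of (1) for interval graphs without large claws (Theorem 5).

Section 2 constructs points of the declawing polytope, which give the lower bounds. Section 3 proves the charging rule and derives valid inequalities. Section 4 builds extremal instances: a simple family settles the conjecture, and a finer one gives (1). Section 5 concludes.

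## 2 The declawing polytope of an interval graph

Throughout, $k\ge1$ is fixed and $\beta=\beta_k$. Constants implied by $O(\cdot)$ may depend on $k$. A *family* is a finite multiset of closed intervals of positive length, called its *members*. A family is $(k+1)$-claw-free if its intersection graph is. For a graph $G$, let
$$P_k(G)=\operatorname{conv}\{\chi^S\in\{0,1\}^{V(G)}\mid G[S]\text{ is }(k+1)\text{-claw-free}\}.$$
Thus $P_2(G)$ is the GDP polytope of Fragoso et al. (2021). We write $\mathbf 1$ for the all-ones vector and $\alpha(G)$ for the independence number.

We use the following known result. A short proof is given by Boyadzhiyska et al. (2018).

**Theorem 1** (Fishburn and Graham 1985) *Let $D$ be a positive integer. An interval graph has a representation with all lengths in $[1,D]$ if and only if it is $(D+2)$-claw-free.*

### 2.1 Points obtained from random grids

The next proof combines the shifting technique of Hochbaum and Maass (1985) with a random choice of scale.

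**Theorem 2** *Let $G$ be a $(w+1)$-claw-free interval graph, where $w\ge2$. Then*
$$\frac{\ln\beta}{1+\ln\big((k+1)(w-1)\big)}\cdot\mathbf 1\in P_k(G).$$

*Proof* Put $D=w-1$ and represent $G$ with lengths in $[1,D]$. Given $u>0$, choose $\tau$ uniformly in $[0,k+1)$ and call the points $(i+\tau)u$, $i\in\mathbb Z$, *grid points*. We select some of the intervals, and write $\varphi(z)$ for the probability that an interval of length $zu$ is selected.

a) Suppose $k\le3$. The grid points with $k+1$ dividing $i$ are *barriers*. Select the intervals that contain a grid point and no barrier. Each component of the selected graph lies between consecutive barriers, so it is covered by $k$ cliques. Here
$$\varphi(z)=\min\{z,1\}-\min\{z/(k+1),1\}.$$

b) Suppose $k\ge4$. Select the intervals that contain at least one and at most $k-2$ grid points. Let $I$ be selected. Every selected interval meeting $I$ contains a grid point of $I$ or one of the two grid points next to $I$. So the neighborhood of $I$ is covered by $k$ cliques. An interval of length $zu$ contains $\lfloor z\rfloor$ or $\lceil z\rceil$ grid points, and $z$ on average. Hence
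$$\varphi(z)=\max\{0,\min\{z,\,1,\,k-1-z\}\}.$$

In both cases the selected family is $(k+1)$-claw-free. Moreover, $\varphi(z)$ is proportional to $z$ on $[0,1]$ and vanishes for $z\ge k+1$, and direct integration gives $\int_0^\infty\varphi(z)\,dz/z=\ln\beta$.

Now choose $u$ at random, with probability proportional to the measure $du/u$ on $[1/(k+1),D]$ plus a unit mass at $D$. The total mass is $Z=1+\ln((k+1)D)$. An interval of length $\ell\in[1,D]$ is selected with probability
$$\frac1Z\left(\varphi(\ell/D)+\int_{\ell/D}^{(k+1)\ell}\varphi(z)\frac{dz}{z}\right)=\frac1Z\int_0^\infty\varphi(z)\frac{dz}z=\frac{\ln\beta}{Z}.$$
The expected incidence vector of the selected set is the required point. □

### 2.2 Chordal graphs

For interval graphs, the following statement is essentially Lemma 1 of Jiang et al. (2021). We carry their argument over from a path to a tree.

**Theorem 3** *The vertices of a chordal graph $G$ can be partitioned into at most $\lfloor\log_{k+1}\alpha(G)\rfloor+1$ classes, each inducing a graph whose components have independence number at most $k$.*

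*Proof* We use induction on $\alpha=\alpha(G)$. The case $\alpha\le k$ is trivial, so let $\alpha\ge k+1$.

The graph $G$ is the intersection graph of subtrees of a tree $T$, and its vertices can be partitioned into $\alpha$ cliques (see Golumbic 1980). The subtrees of each clique have a common node. Place one token there.

Root $T$. While the remaining tree carries more than $\alpha/(k+1)$ tokens, mark a lowest node whose remaining subtree carries more than $\alpha/(k+1)$ tokens, and cut off that subtree. At most $k$ nodes are marked. Each component of $T$ minus the marked nodes carries at most $\alpha/(k+1)$ tokens.

The vertices whose subtrees contain a marked node are covered by $k$ cliques, and they form the first class. Each component of the rest of $G$ is covered by at most $\alpha/(k+1)$ cliques. By induction, $\lfloor\log_{k+1}\alpha\rfloor$ further classes suffice for all these components together. □

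Each class is $(k+1)$-claw-free. For $k=2$, each class even induces a unit interval graph. Indeed, a chordal graph with no induced claw, net or tent is a unit interval graph (Wegner 1967), and each of these three connected graphs has three independent vertices.

## 3 Inequalities derived from interval lengths

### 3.1 Pivots and cores

**Definition 1** Let $\mathcal F$ be a family and let $\Pi$ be a finite set of real numbers, called *pivots*. The *core* of a member $[x,y]$ is $[x^+,y^-]$, where $x^+$ and $y^-$ are the first and last pivots in $[x,y]$. The pair $(\mathcal F,\Pi)$ is a *$k$-system* if the following hold.

- (S1) Every member contains a pivot.
- (S2) A point that is a left endpoint of one member and a right endpoint of another is a pivot.
- (S3) If $k\ge2$, no core contains $k-1$ pairwise disjoint cores in its interior. If $k=1$, every core is a single point.

The word *endpoint* always refers to members. For cores we say *end*.

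**Lemma 1** *Let $\mathcal F$ be a $(k+1)$-claw-free family. For each left endpoint $x$, declare the smallest right endpoint in $[x,\infty)$ to be a pivot, and let $\Pi$ be the set of these pivots. Then:*

1. *If $x$ is a left endpoint, $y$ is a right endpoint and $x\le y$, then $[x,y]$ contains a pivot.*
2. *$(\mathcal F,\Pi)$ is a $k$-system.*

*Proof* 1. The pivot declared for $x$ lies in $[x,y]$.

2. Part 1 implies (S1) and (S2). It also implies that intersecting members share a pivot, so members with disjoint cores are disjoint.

Every pivot is a right endpoint, and hence the right end of a core. Every pivot is also the left end of a core, because the pivot declared for $x$ equals $x^+$.

Suppose that (S3) fails for a member $I$ with core $[p,p']$, where $p<p'$. Take the $k-1$ disjoint cores in $(p,p')$, a core ending at $p$, and a core starting at $p'$. They belong to $k+1$ pairwise disjoint members, all of which meet $I$. This is a $(k+1)$-claw, a contradiction. □

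### 3.2 Windows

**Definition 2** A *window* is an interval $[u,u']$ with $0<u\le u'$. Its *ratio* is $u'/u$.

The next theorem is the source of all our upper bounds.

**Theorem 4** *Let $(\mathcal F,\Pi)$ be a $k$-system. Each endpoint can be given at most $k$ windows, each labelled left or right, so that:*

1. *The product of the ratios of the windows of each endpoint is at most $\beta$.*
2. *The length of each member $[x,y]$ lies in a left window of $x$ or in a right window of $y$.*

*Proof* A left endpoint that is not a pivot is an *L-point*. A right endpoint that is not a pivot is an *R-point*. By (S2), an L-point is not a right endpoint and an R-point is not a left endpoint.

For a left endpoint $x$, put $\sigma=x^+-x$, and let $a$ be the least number such that $[x,x+a]$ contains a core. Then $\sigma\le a$, and $\sigma>0$ exactly when $x$ is an L-point.

For a right endpoint $y$, put $y_0=y^-$. For $j\ge1$, let $y_j$ be the largest left end of a core contained in $(-\infty,y_{j-1})$, as long as such a core exists. Put $b_j=y-y_j$. Then $b_0<b_1<\cdots$, and $b_0>0$ exactly when $y$ is an R-point.

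Consider a member $[x,y]$ with length $\ell$ and core $[p,p']$. Its *rank* is the largest $j$ such that $y_j$ is defined and $y_j\ge p$. If the rank is $j$, then no core is contained in $[p,y_j)$, so $x+a\ge y_j$. Therefore
$$\max\{a,b_j\}\le\ell\le a+b_j. \tag{2}$$
The cores that define $y_1,\dots,y_j$ are pairwise disjoint and lie in $[y_j,p')$. By (S3), the rank is at most $k-1$, and rank $k-1$ forces $y_{k-1}=p$. Thus
$$\ell=\sigma+b_{k-1}\qquad\text{for members of rank }k-1. \tag{3}$$

We use one elementary fact. If $A,B\ge 0$, $\mu,\nu>1$ and $1/\mu+1/\nu=1$, then
$$\max\{A,B\}\le\ell\le A+B\quad\Longrightarrow\quad \ell\in[A,\mu A]\ \text{ or }\ \ell\in[B,\nu B]. \tag{4}$$
Otherwise $A+B<\ell/\mu+\ell/\nu=\ell$. Since $\ell>0$, the alternative that holds in (4) has a positive lower end. Below, any window whose lower end is zero or undefined is omitted.

**Case $k=1$.** Give each L-point the left window $[\sigma,2\sigma]$ and each R-point the right window $[b_0,2b_0]$. Part 1 is clear, and part 2 follows from (3) and (4).

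**Case $k=2$.** Use the following windows.

| Endpoint | Left windows | Right windows |
|---|---|---|
| pivot | $[a,2a]$ | $[b_1,\tfrac32b_1]$ |
| L-point | $[a,3a]$ | none |
| R-point | none | $[b_0,2b_0]$ and $[b_1,\tfrac32b_1]$ |

In each row the product of the ratios is 3.

For a member of rank 0, (2) and (4) give $\ell\in[a,2a]$ or $\ell\in[b_0,2b_0]$. In the latter case $b_0>0$, so $y$ is an R-point.

For a member of rank 1, (3) and (4) give $\ell\in[b_1,\frac32b_1]$ or $\ell\in[\sigma,3\sigma]$. In the latter case $x$ is an L-point and $a\le\ell\le3\sigma\le3a$.

**Case $k\ge3$.** Put $q=k-1$ and $\rho=q/(q-1)$. Then
$$\beta=q\rho^{q-1},\qquad \rho^{q-1}\ge2,\qquad \rho\le q.$$
For a right endpoint $y$, let
$$W=\bigcup_{j=1}^{q-1}[b_j,\rho b_j]\ \cup\ \{\ell\mid b_{q-1}\le\ell\le2b_1\},$$
where terms involving an undefined $b_j$ are omitted.

The set $W$ can be covered by at most $q-1$ windows whose ratios have product at most $\rho^{q-1}$. Indeed, if $b_{q-1}$ is defined and $\rho b_{q-1}<2b_1$, the single window $[b_1,2b_1]$ covers $W$. Otherwise the windows $[b_j,\rho b_j]$, $1\le j\le q-1$, cover it.

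Assign the windows as follows.

- Every left endpoint receives the left window $[a,qa]$.
- Every L-point $x$ also receives the left window $[a^*,2a^*]$, where $a^*$ is the least number such that $[x,x+a^*]$ contains $q$ pairwise disjoint cores.
- Every right endpoint receives, as right windows, the cover of $W$ and the window $[b_q,b_q]$ of ratio 1.
- Every R-point also receives the right window $[b_0,\rho b_0]$.

No endpoint has more than $q+1=k$ windows. The product of the ratios is at most $q\rho^{q-1}$ at a pivot, $2q$ at an L-point, and $\rho^q$ at an R-point. None of these exceeds $\beta$, which proves part 1.

For a member of rank $j\le q-1$, (2) and (4) give $\ell\in[a,qa]$ or $\ell\in[b_j,\rho b_j]$. Both sets are covered by the assigned windows.

Finally, consider a member of rank $q$. If $x$ is a pivot, then $\ell=b_q$ by (3). Suppose that $x$ is an L-point. The member contains $q$ disjoint cores, so $a^*\le\ell$.

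We claim that $x+a^*\ge y_1$. Otherwise $[p,y_1)$ contains $q$ disjoint cores. Together with the core defining $y_1$, they give $q+1$ disjoint cores in $[p,p')$. The last $q$ of these lie in $(p,p')$, contrary to (S3).

Hence $\max\{a^*,b_1\}\le\ell\le a^*+b_1$. By (4), either $\ell\in[a^*,2a^*]$ or $\ell\le2b_1$. In the latter case $\ell\in W$, because $\ell\ge b_q>b_{q-1}$. □

When applying Theorem 4, we *charge* each member to one window provided by part 2. All members charged to the same window share their left endpoint, or all share their right endpoint.

### 3.3 Logarithmic inequalities

Let $\gamma_k(w)$ be the largest $\gamma$ such that $\gamma\mathbf 1\in P_k(G)$ for every $(w+1)$-claw-free interval graph $G$. Equivalently, $\gamma_k(w)$ is the fraction of the total weight that can always be kept, whatever nonnegative weights are placed on the vertices of such a graph.

**Theorem 5** *The following hold.*

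1. *Let $G$ be represented by distinct intervals with endpoints in $\{0,\dots,N\}$ and lengths $\ell_v\ge h\ge1$. Every $\xi\in P_k(G)$ satisfies the* logarithmic inequality
$$\sum_{v\in V(G)}\ln\Big(1+\frac1{\ell_v}\Big)\,\xi_v\le(N+1)\Big(\ln\beta+\frac kh\Big). \tag{5}$$
2. *For every $w\ge3$,*
$$\frac{\ln\beta}{1+\ln((k+1)(w-1))}\le\gamma_k(w)\le\frac{\ln\beta}{\ln(w-1)}.$$
*In particular, $1/\gamma_k(w)=\log_\beta w+O(1)$.*

*Proof* 1. It suffices to consider the incidence vector of a $(k+1)$-claw-free subfamily. Apply Lemma 1 and Theorem 4. The members charged to a window $[u,u']$ have distinct integer lengths. If the smallest is $\ell_1$ and the largest is $\ell_2$, their coefficients sum to at most
$$\ln\frac{\ell_2+1}{\ell_1}\le\ln\frac{u'}u+\frac1h.$$
Sum over the windows of the at most $N+1$ endpoints.

2. The lower bound is Theorem 2. For the upper bound, fix an integer $h\ge1$ and take all intervals in $[0,N]$ with integer endpoints and length between $h$ and $(w-1)h$. Their intersection graph is $(w+1)$-claw-free by Theorem 1. For $N>wh$, the coefficients in (5) sum to at least $(N-wh)\ln(w-1)$. Substitute $\xi=\gamma_k(w)\mathbf 1$, let $N\to\infty$, and then let $h\to\infty$. □

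For $k=2$, the inequalities (5) are not implied by those of Fragoso et al. (2021). Their lantern and binary star subgraphs do not occur in interval graphs, and the point $\frac12\mathbf 1$ satisfies all their star inequalities. The proof of part 2 shows that (5) cuts off this point for suitable graphs with large $w$.

## 4 Extremal instances

### 4.1 Geometric instances

**Definition 3** Let $N\ge M\ge1$ be integers. For each integer $j\ge0$, the family $\mathcal G(N,M)$ contains one copy of every interval in $[0,N]$ with integer endpoints and length $\lfloor Me^{j/M}\rfloor$.

**Theorem 6** *The following hold.*

1. *$\mathcal G(N,M)$ has at least $MN(\ln(N/M)-1)$ members.*
2. *Every $(k+1)$-claw-free subfamily of $\mathcal G(N,M)$ has at most $(N+1)(M\ln\beta+2k)$ members.*

*Proof* 1. The number of members is at least
$$\sum_{j\ge0}\max\{0,N-Me^{j/M}\}\ \ge\ \int_0^{M\ln(N/M)}(N-Me^{t/M})\,dt\ =\ MN\ln\frac NM-M(N-M).$$

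2. Apply Lemma 1 and Theorem 4. At most one member for each $j$ is charged to a given window $[u,u']$. If $j$ occurs, then $u'\ge M$ and
$$u\le Me^{j/M}<u'+1\le u'e^{1/M}.$$
So at most $M\ln(u'/u)+2$ values of $j$ occur. Sum over all windows. □

This already settles Fishburn's conjecture. Put $M=\lceil\ln N\rceil$ and, given $n$, take the least $N$ for which $MN(\ln(N/M)-1)\ge n$. Then $n=(1+o(1))MN\ln N$ and $\ln n=(1+o(1))\ln N$. Any $n$ members of $\mathcal G(N,M)$ show that
$$s_k(n)\le(1+o(1))\,\frac{n\ln\beta}{\ln n}.$$
Theorem 2 with $w=n$ gives the reverse inequality.

### 4.2 Tapered instances

To obtain the second term in (1), we place long intervals on coarser lattices. We also reduce the number of short intervals slightly, and this reduction pays for all rounding errors.

**Definition 4** Let $L$ be a power of 8. For an integer $\ell$ with $8^j\le\ell<8^{j+1}$, put
$$\delta(\ell)=4^j\le\ell^{2/3},\qquad\lambda(\ell)=\ln\frac{\ell+\delta(\ell)}{\ell}.$$
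Call $\ell$ *admissible* if $\ell\ge L$ and $\delta(\ell)$ divides $\ell$. For real $g>0$, put $\eta(g)=\min\{1,(L/g)^{1/6}\}$, and put $\eta(0)=1$.

For each admissible $\ell$, the family $\mathcal T(N)$ contains
$$\big\lfloor\delta(\ell)\,(1-\eta(\ell))\,\lambda(\ell)\big\rfloor$$
copies of every interval in $[0,N]$ of length $\ell$ whose endpoints are multiples of $\delta(\ell)$.

The admissible number following $\ell$ is $\ell+\delta(\ell)$. Hence sums of $\lambda$ over consecutive admissible numbers telescope.

**Theorem 7** *If $L$ is a sufficiently large constant depending only on $k$, then:*

1. *$\mathcal T(N)$ has at least $N\ln N-O(N)$ members.*
2. *Every $(k+1)$-claw-free subfamily of $\mathcal T(N)$ has at most $N\ln\beta$ members.*

*Proof* 1. Assume $N\ge L$. For an admissible $\ell\le N$, there are at least $(N-\ell)/\delta(\ell)$ positions for an interval of length $\ell$. So the number of members of this length is at least
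$$N\lambda(\ell)-\ell\lambda(\ell)-N\eta(\ell)\lambda(\ell)-N/\delta(\ell).$$
Summing over admissible $\ell\le N$, we have $\sum\lambda(\ell)\ge\ln(N/L)$ and $\sum\ell\lambda(\ell)\le\sum\delta(\ell)\le2N$.

For $8^j\ge L$, the range $[8^j,8^{j+1})$ contains $7\cdot2^j$ admissible numbers. They contribute at most $(L/8^j)^{1/6}\ln8$ to $\sum\eta(\ell)\lambda(\ell)$, and at most $7\cdot2^{-j}$ to $\sum1/\delta(\ell)$. Both series converge, which proves part 1.

2. Let $\mathcal F$ be a nonempty $(k+1)$-claw-free subfamily, with the pivots $\Pi$ of Lemma 1. Members and endpoints now refer to $\mathcal F$. In this part, implied constants do not depend on $L$.

a) *Gaps.* Let $c_1$ be the smallest right endpoint. Given $c_i$, let $c_{i+1}$ be the smallest right endpoint of a member lying strictly to the right of $c_i$, if there is one. This produces points $c_1<\dots<c_t$, and every member contains at least one of them. They belong to pairwise disjoint members, so no member contains more than $k$ of them.

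Put $c_0=0$ and $c_{t+1}=N$. The *gaps* are $\Gamma_i=[c_i,c_{i+1})$ for $0\le i<t$, and $\Gamma_t=[c_t,N]$. Let $g_i$ be the length of $\Gamma_i$, and put
$$H_i=\sum_{0\le j\le t,\ |j-i|\le k}g_j.$$
A member with an endpoint in $\Gamma_i$ has length at most $H_i$.

b) *Blocks.* Cut each gap at its midpoint. Divide each half into *pieces*: the piece of *order* $m\ge1$ consists of the points whose distance to the nearer end of the gap lies in $[(m-1)^6,m^6)$. A piece of order $m$ has length at most $6m^5$, and the orders occurring in $\Gamma_i$ are at most $1+g_i^{1/6}$.

Suppose that a piece of order $m$ contains an endpoint of a member of length $\ell$. The member contains one of $c_1,\dots,c_t$, so it reaches an end of the gap containing the piece. Hence $(m-1)^6\le\ell$, and
$$m\le2\ell^{1/6}. \tag{6}$$

Split each piece into at most five nonempty intervals, called *blocks*, of two types:

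- blocks that begin and end with a pivot, possibly the same one;
- blocks that contain no pivot and do not contain both a left and a right endpoint.

To do so, first take the segment from the first to the last pivot of the piece, if it has pivots. At most two parts remain. By part 1 of Lemma 1, in each of them all right endpoints precede all left endpoints, so one cut in each part suffices. A block inherits the order of its piece.

c) *Contraction.* Choose a point in each block, and let $\pi$ map the whole block to that point. The map $\pi$ is nondecreasing. Replace each member $[x,y]$, of length $\ell$, by $[\pi(x),\pi(y)]$, of length $\ell'$. By (6), $|\ell'-\ell|\le384\,\ell^{5/6}$. We require $384L^{-1/6}\le\frac12$. Then $\ell'>0$ and
$$|\ln(\ell'/\ell)|=O(\ell^{-1/6}). \tag{7}$$

We claim that the new family, with pivots $\pi(\Pi)$, is a $k$-system. Condition (S1) is clear. Condition (S2) holds because a block containing both a left and a right endpoint contains a pivot.

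Blocks with pivots begin and end with pivots. It follows that the new core of $[x,y]$ is $[\pi(x^+),\pi(y^-)]$. Since $\pi(z)<\pi(z')$ implies $z<z'$, a violation of (S3) in the new family would give a violation in $\mathcal F$. This proves the claim.

Apply Theorem 4 to the new system, and charge each member of $\mathcal F$ to the window to which its image is charged.

d) *Counting.* Let $B\subseteq\Gamma_i$ be a block of order $m$ and length $|B|$. Consider a window $[u,u']$ of the point $\pi(B)$ that receives some members. Either all of them have their left endpoint in $B$, or all have their right endpoint in $B$. Let $\ell_1$ and $\ell_2$ be their smallest and largest original lengths. Then $L\le\ell_1\le\ell_2\le H_i$.

For each admissible $\ell\in[\ell_1,\ell_2]$, the block $B$ contains at most $|B|/\delta(\ell)+1$ multiples of $\delta(\ell)$. As $\eta$ is nonincreasing, the window receives at most
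$$\big(|B|+H_i^{2/3}\big)\big(1-\eta(H_i)\big)\lambda(\ell)$$
members of length $\ell$. By (7) and (6), the sum over these admissible lengths satisfies
$$\sum\lambda(\ell)=\ln\frac{\ell_2+\delta(\ell_2)}{\ell_1}\le\ln\frac{u'}u+O(\ell_1^{-1/6})\le\ln\frac{u'}u+O(1/m).$$
Since $|B|\le6m^5$, the at most $k$ windows of $\pi(B)$ together receive at most
$$|B|\,(1-\eta(H_i))\ln\beta+O\big(m^4+H_i^{2/3}\big)$$
members.

If $H_i<L$, the blocks of $\Gamma_i$ receive nothing. Otherwise $\Gamma_i$ has at most ten blocks of each order, and all orders are at most $2H_i^{1/6}$. So its blocks receive at most
$$g_i(1-\eta(H_i))\ln\beta+CH_i^{5/6}$$
members, where $C$ depends only on $k$.

Put $\theta(g)=g\,\eta(g)=\min\{g,L^{1/6}g^{5/6}\}$. For $H_i\ge L$ we have $H_i^{5/6}=L^{-1/6}\theta(H_i)$. Summing over all gaps gives
$$|\mathcal F|\le N\ln\beta-\ln\beta\sum_i g_i\,\eta(H_i)+CL^{-1/6}\sum_i\theta(H_i). \tag{8}$$

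e) *Absorbing the error.* Put $\Theta=\sum_i\theta(g_i)$. The function $\theta$ is increasing and concave with $\theta(0)=0$, so it is subadditive. Hence
$$\sum_i\theta(H_i)\le(2k+1)\Theta.$$

Let $K=(4k+2)^{6/5}$. If $H_i>Kg_i$, then
$$\theta(g_i)\le\theta(H_i/K)\le K^{-5/6}\theta(H_i).$$
These indices therefore contribute at most $\Theta/2$ to $\Theta$. Every other index satisfies
$$g_i\,\eta(H_i)\ge g_i\,\eta(Kg_i)\ge K^{-1/6}\theta(g_i).$$
Substituting in (8), we obtain
$$|\mathcal F|\le N\ln\beta-\Big(\tfrac12K^{-1/6}\ln\beta-(2k+1)CL^{-1/6}\Big)\Theta.$$
The expression in parentheses is positive when $L$ is large enough in terms of $k$. □

### 4.3 The extremal function

**Theorem 8** *Let $k\ge1$ be fixed. Then, as $n\to\infty$:*

1. *We have*
$$s_k(n)=\frac{n}{\log_{\beta_k}n-\log_{\beta_k}\ln n+O(1)}.$$
*In particular, $s(n)(\log_2n)/n\to\log_23$.*
2. *For $k\le3$, the same formula holds for the minimum of $d_k(G)$ over $n$-vertex chordal graphs.*
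3. *The formula for $k=2$ also holds for the minimum, over $n$-vertex chordal graphs, of the order of a largest induced unit interval subgraph.*

*Proof* We first prove the lower bounds. Let $G$ be a graph on $n\ge2$ vertices in the relevant class, and let $d$ be the order of a largest induced subgraph of the required kind. Then $d\ge\max\{2,\alpha(G)\}$, so $G$ is $(d+1)$-claw-free.

For part 1, apply Theorem 2 with $w=d$. For parts 2 and 3, apply Theorem 3 and the remark after it, recalling that $\beta=k+1$ when $k\le3$. In each case,
$$n/d\le\log_\beta d+O(1).$$
If $d\ge2n\ln\beta/\ln n$, the required lower bound on $d$ holds for large $n$. Otherwise $\ln d\le\ln n-\ln\ln n+O(1)$, and so
$$n/d\le\log_\beta n-\log_\beta\ln n+O(1).$$

For the upper bounds, choose a constant $A\ge0$ such that $|\mathcal T(N)|\ge N(\ln N-A)$ for all large $N$. For large $n$, put
$$N=\left\lceil\frac{n}{\ln n-\ln\ln n-A}\right\rceil.$$
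Then $N\ge n/\ln n$, which gives $|\mathcal T(N)|\ge n$. Any $n$ members of $\mathcal T(N)$ define an interval graph $G$ with $d_k(G)\le N\ln\beta$, by Theorem 7. Hence
$$n/d_k(G)\ge\log_\beta n-\log_\beta\ln n-O(1).$$
Interval graphs are chordal and unit interval graphs are claw-free, so these graphs serve for all three parts. □

## 5 Conclusions

We determined how many vertices of an interval graph can always be kept when a fixed star is forbidden, up to a bounded additive term in the ratio $n/s_k(n)$. For the claw, this proves Fishburn's maximum semiorder conjecture with limit $\log_23$. Taking the largest class of a vertex partition gives an asymptotically optimal worst-case guarantee exactly when $k\le3$. For larger stars, the random grid of Theorem 2 gives a better guarantee, and that guarantee is asymptotically optimal.

Two questions are left open. The first is the correct constant for chordal graphs when $k\ge4$. Theorems 3 and 8 place the base of the logarithm between $k+1$ and $\beta_k$. The second is whether the logarithmic inequalities (5) can be strengthened to facets of the GDP polytope and separated efficiently.

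## References

Boyadzhiyska S, Isaak G, Trenk AN (2018) A simple proof characterizing interval orders with interval lengths between 1 and k. Involve 11(5):893–900

Broersma H, Fomin FV, Nešetřil J, Woeginger GJ (2002) More about subcolorings. Computing 69:187–203

Fishburn PC (1981) Maximum semiorders in interval orders. SIAM J Algebraic Discrete Methods 2(2):127–135

Fishburn PC (1985) Interval graphs and interval orders. Discrete Math 55(2):135–149

Fishburn PC, Graham RL (1985) Classes of interval graphs under expanding length restrictions. J Graph Theory 9(4):459–472

Fragoso FC, de Sousa Filho GF, Protti F (2021) Declawing a graph: polyhedra and Branch-and-Cut algorithms. J Comb Optim 42:85–124

Gardi F (2011) On partitioning interval graphs into proper interval subgraphs and related problems. J Graph Theory 68(1):38–54

Golumbic MC (1980) Algorithmic graph theory and perfect graphs. Academic Press, New York

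Hajebi S (2026) Cographs in chordal graphs. arXiv:2610.30299

Hochbaum DS, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. J ACM 32(1):130–136

Jiang R, Jiang K, Jiang M (2021) Partitioning an interval graph into subgraphs with small claws. arXiv:2109.11498

Roberts FS (1969) Indifference graphs. In: Proof techniques in graph theory. Academic Press, New York, pp 139–146

Wegner G (1967) Eigenschaften der Nerven homologisch-einfacher Familien im $\mathbb R^n$. PhD thesis, Universität Göttingen
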